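\documentclass[10pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\numberwithin{proposition}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\Id}{\mathrm{Id}}
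\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\title[Lower deviations of the SK model and the cut polytope]{Lower large deviations of the Sherrington--Kirkpatrick model\\ and the volume of the cut polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We identify the rate function, at speed $N^2$, of the lower deviations of the free energy of the Sherrington--Kirkpatrick model with Gaussian couplings and no external field. The result holds at every temperature and for the ground state. The rate is the least entropic cost of a change of the spectrum of the couplings that brings the free energy of the associated orthogonally invariant model below the given level. The main step of the proof also implies that the cut polytope of the complete graph on $N$ vertices has the same volume as its semidefinite relaxation, up to a factor $\exp(o(N^2))$.
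\end{abstract}

\maketitle

\section{Introduction}

This paper determines how unlikely it is for the free energy of the Sherrington--Kirkpatrick (SK) model to fall below its typical value. We start with the definitions. Let $\cS_N$ be the space of real symmetric $N\times N$ matrices. We write $\tau:=N^{-1}\tr$, and we use the operator norm $\|W\|$ and the normalized norms $\|W\|_1:=\tau(|W|)$ and $\|W\|_2:=\tau(W^2)^{1/2}$. For $\beta\in(0,\infty)$ and $W\in\cS_N$, we set
\begin{equation*}
F_N(W):=\frac1{\beta N}\log\Big(2^{-N}\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\beta\sum_{i<j}W_{ij}\sigma_i\sigma_j\Big)\Big).
\end{equation*}
For $\beta=\infty$, we set $F_N(W):=N^{-1}\max_\sigma\sum_{i<j}W_{ij}\sigma_i\sigma_j$. In both cases, $F_N$ is convex and nonnegative, vanishes at $0$, and is $1$-Lipschitz for the operator norm. Let $X$ be a GOE matrix, with density proportional to $\exp(-\frac N4\tr X^2)$. Then $F_N(X)$ is the free energy of the SK model, and it converges to the value given by the Parisi formula \cite{Tal06}.

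Our answer involves the same model with a different spectrum. Let $\mathcal P_c$ be the set of compactly supported probability measures on $\R$. For $\mu\in\mathcal P_c$ with quantile function $q_\mu$, let $\Lambda_N^\mu$ be the diagonal matrix with entries $q_\mu((i-\frac12)/N)$, $1\le i\le N$. With $U$ a Haar-distributed orthogonal matrix, we set
\begin{equation}
\label{e.def.F}
\cF(\mu):=\lim_{N\to\infty}\E F_N(U\Lambda_N^\mu U^\top).
\end{equation}
It is shown in the preprint \cite{OAI} that the expected free energy converges, at every positive temperature, for Ising models with Haar eigenvectors, a compactly supported limit spectral law, and no outliers. The limit is given there by a variational formula. This covers \eqref{e.def.F} for $\beta<\infty$, and the case $\beta=\infty$ follows since the two versions of $F_N$ differ by at most $\beta^{-1}\log2$. We only use the existence of the limit. Finally, let
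\begin{equation*}
I(\mu):=\frac14\int x^2\,\mu(\d x)-\frac12\iint\log|x-y|\,\mu(\d x)\mu(\d y)-\frac38.
\end{equation*}
The empirical spectral measure of $X$ satisfies a large deviation principle at speed $N^2$ with rate function $I$, which vanishes only at the semicircle law $\mu_{\rm sc}$; see \cite{BG} or \cite[Theorem~2.6.1]{AGZ}.

\begin{theorem}
\label{t.main}
For every $\beta\in(0,\infty]$ and $u>0$, we have
\begin{equation}
\label{e.main}
\lim_{N\to\infty}\frac1{N^2}\log\P\big(F_N(X)\le u\big)=-\min\big\{I(\mu):\ \mu\in\mathcal P_c,\ \cF(\mu)\le u\big\}.
\end{equation}
The minimizer is unique, and it is the image of $\mu_{\rm sc}$ under a bounded, nondecreasing, $1$-Lipschitz function $f_u$. Moreover, the law of $X$ conditioned on $F_N(X)\le u$ is that of a matrix $T(X)$ such that $\E\|T(X)-f_u(X)\|_2^2\to0$.
\end{theorem}

In particular, the rate is positive and finite for $0<u<\cF(\mu_{\rm sc})$. The last assertion says that the cheapest way to lower the free energy is to move the eigenvalues and to leave the eigenvectors uniformly distributed, although $F_N$ is not invariant under rotations.

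The second result has an explicit constant and does not rely on \cite{OAI}. The cut polytope $K_N$ is the convex hull of the matrices $\sigma\sigma^\top$, $\sigma\in\{\pm1\}^N$. It is contained in the elliptope $\mathcal E_N$, the set of positive semidefinite matrices with unit diagonal. We measure volumes in the $D:=N(N-1)/2$ coordinates above the diagonal.

\begin{theorem}
\label{t.volume}
We have
\begin{equation*}
\lim_{N\to\infty}\sqrt N\,\vol(K_N)^{1/D}=\lim_{N\to\infty}\sqrt N\,\vol(\mathcal E_N)^{1/D}=\sqrt{2\pi}\,e^{1/4}.
\end{equation*}
\end{theorem}

Upper deviations of the free energy occur at speed $N$, and are described by variants of the Parisi formula \cite{CGKLM,Tal07}. For lower deviations, Parisi and Rizzo \cite{PR} predicted the speed $N^2$ from a loop expansion in replica space. They also predicted that the rate function vanishes with exponent $12/5$ at the typical value, a question that we do not address. For the spherical two-spin model, the ground state is the top eigenvalue of $X$, and the rate function follows from \cite{BG}; see \cite{DM}. For mixed spherical models without external field, Huang and Sellke \cite{HS} proved that lower deviations of the ground state have speed at least $N^2$. We know of no earlier formula for the rate function of the SK model at low temperature. Orthogonally invariant models were introduced in \cite{MPR}, and were solved at high temperature in \cite{BS}. As for Theorem~\ref{t.volume}, the volume of $\mathcal E_N$ is known exactly \cite{Joe}, and the rounding procedure of \cite{GW} gives $\vol(K_N)\ge(2/\pi)^D\vol(\mathcal E_N)$. The theorem replaces $2/\pi$ by $1-o(1)$. We refer to \cite{DL} for background on the two sets.

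Our point of view comes from spin glasses on products of spheres, whose free energy was recently identified in full generality by Chen and Mourrat \cite{CM}. If we group the eigenvectors of $X$ into finitely many spectral windows and regard these as species, then the energy of a configuration essentially depends only on the product of spheres on which it lies. For spherical spins, rotation invariance forces averaged two-point functions to be scalar on each species. We show that Ising spins recover this property after an arbitrarily small resampling of the disorder. The formula of \cite{CM} itself is not needed.

The proof of Theorem~\ref{t.main} goes as follows. The lower bound on the probability is obtained by prescribing the spectrum. For the upper bound, we write the conditioned matrix as $T(X)$, where $T$ is an optimal transport map, and we average $T$ over conjugations:
\begin{equation}
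\label{e.def.S}
\sS T(X):=\int_{O(N)}U^\top T(UXU^\top)U\,\d U.
\end{equation}
The new map acts only on the eigenvalues, and has a smaller entropic cost. It remains to show that $\E F_N(\sS T(X))\le\E F_N(T(X))+o(1)$. On the sphere, this would be Jensen's inequality. On the cube, it holds because $F_N$ has approximate subgradients that are diagonal in the eigenbasis of $X$. At high temperature, a statement of this kind is known for the SK model, whose two-point function is close to a resolvent of $X$ \cite{BSXY}. We need it at all temperatures, and for couplings that are nonlinear functions of $X$. We first prove it for each term of the Hermite expansion of the two-point function. The two-point function is not bounded in $\|\cdot\|_2$ in general, so these estimates cannot simply be summed. We use disorder chaos to control its large eigenvalues, and then conclude by analytic continuation.

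\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{s.smoothed} states the estimate on the two-point function, Proposition~\ref{p.key}, and turns it into a statement about subgradients. Sections~\ref{s.fields} and~\ref{s.chaos} prove this estimate. Theorem~\ref{t.main} is proved in Section~\ref{s.main}, and Theorem~\ref{t.volume} in Section~\ref{s.cut}.

\section{The smoothed two-point function}
\label{s.smoothed}

In this section, we introduce the two-point function and the operators that act on it. We then state the main estimate and derive the form in which it is applied.

\subsection{Setting and notation}

We write $x_1\le\cdots\le x_N$ for the eigenvalues of $X$. We recall from \cite{AGZ} that its matrix of eigenvectors can be taken Haar-distributed and independent of the eigenvalues, that $\E\|X\|$ is bounded, and that
\begin{equation}
\label{e.rigidity}
\max_{i\le N}\big|x_i-q_{\mu_{\rm sc}}\big((i-\tfrac12)/N\big)\big|\to0\qquad\text{in probability}.
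\end{equation}
The Euclidean norm of a vector, matrix or tensor is denoted by $|\cdot|$, and $v\cdot v':=\sum_iv_iv_i'$, also for complex vectors.

Let $\Phi:\cS_N\to\cS_N$ be such that $\E|\Phi(X)|^2<\infty$, and let $\Phi=\sum_{k\ge0}\Phi_k$ be its decomposition into Hermite polynomials of degree $k$. For $\rho\in[0,1]$, let $X_\rho:=\rho X+\sqrt{1-\rho^2}\,\widetilde X$, where $\widetilde X$ is an independent copy of $X$, and set
\begin{equation*}
P_\rho\Phi(X):=\E[\Phi(X_\rho)\mid X]=\sum_{k\ge0}\rho^k\Phi_k(X).
\end{equation*}
We say that $\Phi$ is equivariant if $\Phi(UXU^\top)=U\Phi(X)U^\top$ for every orthogonal $U$. The operator $\sS$ in \eqref{e.def.S} is the orthogonal projection onto equivariant maps, for the scalar product $\E\tau(\Phi\Psi)$. It commutes with $P_\rho$ and with the Hermite decomposition. Changing the signs of the eigenvectors shows that an equivariant map is diagonal in the eigenbasis of $X$, with diagonal entries that depend only on $(x_i)_{i\le N}$.

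Let $Z$ be a finite set of non-real complex numbers, stable under conjugation, and let
\begin{equation}
\label{e.def.g}
g(x):=\sum_{z\in Z}\frac{c_z}{x-z},\qquad\text{with }c_{\bar z}=\overline{c_z}.
\end{equation}
We denote by $\la\cdot\ra$ the Gibbs measure on $\{\pm1\}^N$ with weights proportional to $e^{H(\sigma)}$, where $H(\sigma):=\frac12\sigma\cdot g(X)\sigma$. The same bracket is used for independent replicas. The two-point function is
\begin{equation*}
\sC(X):=\la\sigma\sigma^\top\ra\in K_N.
\end{equation*}
For every signed permutation matrix $U$, we have $\sC(UXU^\top)=U\sC(X)U^\top$. For the same reason, $\sigma$ is uniformly distributed under $\E\la\cdot\ra$. Until the end of Section~\ref{s.chaos}, constants may depend on $g$, and $N$ is taken sufficiently large.

\subsection{Approximate subgradients}

\begin{proposition}[Asymptotic equivariance]
\label{p.key}
For every $g$ as in \eqref{e.def.g} and every $\rho\in(0,1)$,
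\begin{equation*}
\lim_{N\to\infty}\E\|P_\rho\sC(X)-\sS P_\rho\sC(X)\|_1=0.
\end{equation*}
\end{proposition}

\begin{corollary}
\label{c.subgradient}
Let $\beta\in(0,\infty]$, let $f:\R\to\R$ be bounded and continuous, and let $\eps>0$. There exist $B=B(X)\in K_N$ and $\Delta=\Delta(X)\ge0$ such that, with $M:=\sS B$,
\begin{equation*}
\lim_{N\to\infty}\E\|B-M\|_1=0,\qquad\limsup_{N\to\infty}\E\Delta\le\eps,
\end{equation*}
and, for every $W\in\cS_N$,
\begin{equation}
\label{e.subgradient}
F_N(W)\ge F_N(f(X))+\frac12\tau\big((B-\Id)(W-f(X))\big)-\Delta.
\end{equation}
The matrix $M$ is positive semidefinite, with $\tau(M)=1$.
\end{corollary}

\begin{proof}
The case $\beta=\infty$ follows from that of a large finite $\beta$ by adding $\beta^{-1}\log2$ to $\Delta$, so we assume that $\beta<\infty$. Convolving with a Poisson kernel and discretizing, we find $g$ as in \eqref{e.def.g} such that $|\beta^{-1}g-f|\le\eps/4$ on $[-3,3]$. Set $W_0:=\beta^{-1}g(X_\rho)$. By the resolvent identity, $\|g(X_\rho)-g(X)\|\le C\|X_\rho-X\|$. We can thus fix $\rho<1$ such that $\limsup_N\E\|W_0-f(X)\|\le\eps/2$. The convexity of $F_N$ gives
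\begin{equation*}
F_N(W)\ge F_N(W_0)+\frac12\tau\big((\sC(X_\rho)-\Id)(W-W_0)\big).
\end{equation*}
Since $\|\sC-\Id\|_1\le2$, replacing $W_0$ by $f(X)$ changes the right side by at most $2\|W_0-f(X)\|$. We take the conditional expectation given $X$, and set $B:=P_\rho\sC$ and $\Delta:=2\E[\|W_0-f(X)\|\mid X]$. Proposition~\ref{p.key} completes the proof.
\end{proof}

\section{Local fields and Hermite coefficients}
\label{s.fields}

The purpose of this section is to prove Proposition~\ref{p.key} term by term in the Hermite expansion. This reduces to a counting argument, once we know that vectors of the form $\phi(X)\sigma$ are delocalized. We obtain the latter from the rotation invariance of the law of $X$.

\begin{lemma}[Sub-Gaussian local fields]
\label{l.fields}
For every bounded measurable $\phi:\R\to\R$, there exists $C<\infty$ such that, for every unit vector $\omega\in\R^N$ and integer $m\ge1$,
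\begin{equation*}
\E\la(\omega\cdot\phi(X)\sigma)^{2m}\ra\le(Cm)^m.
\end{equation*}
\end{lemma}

\begin{proof}
We write $Q:=\phi(X)$, $v:=Q\sigma$, and $h:=g(X)\sigma$. Primes refer to a second replica, and $R:=\sigma\cdot\sigma'/N$. All these vectors have norm $O(\sqrt N)$. We set $y_\omega:=\omega\cdot y$ for every vector $y$, and $n:=(\E\la v_\omega^{2m}\ra)^{1/2m}$. Since $\sigma$ is uniform under $\E\la\cdot\ra$, we have $\E\la\sigma_\omega^{2m}\ra\le(2m)^m$.

\step{Step 1: The overlap stays away from $\pm1$.}
We show that there is $c>0$ such that, for every $X$ and every fixed $\sigma$, the Gibbs average of $|R|$ over $\sigma'$ is at most $1-c$. Let $W_+:=g(X)+(1+\sup|g|)\Id$, and, given $\sigma'$, let $\zeta$ be Gaussian with mean $W_+\sigma'$ and covariance $W_+$. The joint density of $(\sigma',\zeta)$ is proportional to $\exp(\zeta\cdot\sigma'-\frac12\zeta\cdot W_+^{-1}\zeta)$. Given $\zeta$, the spins $\sigma_i'$ are therefore independent with means $\tanh\zeta_i$, and the conditional mean of $|R|$ is at most $N^{-1}\sum_i\tanh|\zeta_i|+N^{-1/2}$. Since the mean of $|\zeta|^2$ is $O(N)$, the claim follows from the concavity of $\tanh$ on $\R_+$.

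\step{Step 2: Integration by parts.}
Let $A_j:=\omega e_j^\top-e_j\omega^\top$, and let $\partial_j$ be the derivative at $\theta=0$ along $X\mapsto e^{\theta A_j}Xe^{-\theta A_j}$. This map preserves the law of $X$. We have
\begin{equation*}
\partial_jH(\sigma)=\sigma_\omega h_j-\sigma_jh_\omega,\qquad
\partial_jv=\omega v_j-e_jv_\omega-Q\omega\,\sigma_j+Qe_j\,\sigma_\omega.
\end{equation*}
It follows that
\begin{equation}
\label{e.divergence}
\sum_j\partial_jv_j=-Nv_\omega+\sigma_\omega\tr Q,\qquad\text{and}\qquad\sum_jy_j\partial_jv_\omega=O(N)\quad\text{for }y\in\{\sigma,v\}.
\end{equation}
For each of these two choices of $y$, we expand the identity $\sum_j\E\,\partial_j\la y_jv_\omega^{2m-1}\ra=0$. The derivative of the Gibbs weights contributes $v_\omega^{2m-1}$ times
\begin{equation*}
\sigma_\omega(y\cdot h)-h_\omega(y\cdot\sigma)-\sigma_\omega'(y\cdot h')+h_\omega'(y\cdot\sigma').
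\end{equation*}
Using \eqref{e.divergence} and H\"older's inequality, we obtain, with a constant independent of $m$,
\begin{equation}
\label{e.ward}
\frac1N\Big|\E\Big\langle v_\omega^{2m-1}\Big(\sum_j\partial_jy_j-h_\omega(y\cdot\sigma)+h_\omega'(y\cdot\sigma')\Big)\Big\rangle\Big|\le Cm\,n^{2m-2}+C\sqrt m\,n^{2m-1}.
\end{equation}

\step{Step 3: Conclusion.}
We first take $\phi=g$, so that $v=h$, and $y=\sigma$. By Young's inequality, the symmetry between the replicas, and Step~1, the left side of \eqref{e.ward} is
\begin{equation*}
\E\la h_\omega^{2m}-Rh_\omega^{2m-1}h_\omega'\ra\ge\E\la(1-|R|)h_\omega^{2m}\ra\ge c\,n^{2m}.
\end{equation*}
Hence $n\le C\sqrt m$, which proves the lemma for $\phi=g$. For general $\phi$, we take $y=v$. By the case just proved, the terms containing $h_\omega$ and $h'_\omega$ are at most $C\sqrt m\,n^{2m-1}$. The first identity in \eqref{e.divergence} then gives $n^{2m}\le Cm\,n^{2m-2}+C\sqrt m\,n^{2m-1}$, and again $n\le C\sqrt m$.
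\end{proof}

For $z\in Z$, we set $G_z:=(X-z)^{-1}$ and $v_z:=G_z\sigma$. Writing $\partial_A$ for the derivative with respect to $X$ in the direction $A\in\cS_N$, we have
\begin{equation}
\label{e.derivatives}
\partial_AG_z=-G_zAG_z,\qquad\partial_Av_z=-G_zAv_z,\qquad\partial_AH(\sigma)=-\frac12\sum_{z\in Z}c_z\,v_z\cdot Av_z.
\end{equation}

\begin{lemma}[Terms of fixed degree]
\label{l.hermite}
For every $k\ge0$, there exists $C_k<\infty$ such that $\E\|\sC_k-\sS\sC_k\|_2^2\le C_k/N$.
\end{lemma}

\begin{proof}
We view $\mathsf T:=\E\nabla^k\sC(X)$ as a tensor in $(\R^N)^{\otimes(2k+2)}$. The corresponding tensor for $\sS\sC$ is $\overline{\mathsf T}:=\int U^{\otimes(2k+2)}\mathsf T\,\d U$, the orthogonal projection of $\mathsf T$ onto the $O(N)$-invariant tensors. Gaussian integration by parts gives
\begin{equation*}
\E\|\sC_k-\sS\sC_k\|_2^2=\frac1N\,\frac{(2/N)^k}{k!}\,|\mathsf T-\overline{\mathsf T}|^2.
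\end{equation*}
It thus suffices to find an $O(N)$-invariant tensor $\mathsf T'$ with $|\mathsf T-\mathsf T'|^2\le C_kN^k$.

By \eqref{e.derivatives}, each entry of $\nabla^k\sC$ is the Gibbs average of a polynomial in the entries of the matrices $G_z$ and of the vectors $\sigma$ and $v_z$ of $k+1$ replicas. The degree, the number of terms and the coefficients of this polynomial are bounded independently of $N$. The entries of $G_z$ are bounded, and those of $v_z$ have bounded moments by Lemma~\ref{l.fields}. Hence the entries of $\mathsf T$ are bounded by some $C_k$.

A multi-index $(i_1,\ldots,i_{2k+2})$ defines a partition of $\{1,\ldots,2k+2\}$, whose blocks are the sets of positions carrying equal indices. Since $\mathsf T$ is invariant under signed permutations, its entries depend only on this partition, and they vanish unless all blocks have even size. For a partition $\pi$ into pairs, let $t_\pi$ be the corresponding value, and let $\delta_\pi$ be the tensor with entries $\prod_{\{a,b\}\in\pi}\one_{\{i_a=i_b\}}$. The tensor $\mathsf T':=\sum_\pi t_\pi\delta_\pi$ is $O(N)$-invariant and has bounded entries. It agrees with $\mathsf T$ when the partition is a pairing or has a block of odd size. The remaining multi-indices take at most $k$ distinct values, so there are $O(N^k)$ of them.
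\end{proof}

\section{Disorder chaos and analytic continuation}
\label{s.chaos}

We now complete the proof of Proposition~\ref{p.key}. We first bound all the moments of the overlap between two systems with correlated disorder. This implies that the large eigenvalues of $P_\rho\sC$ carry a polynomially small part of its trace. That bound in turn allows us to pass from the Taylor coefficients at $\rho=0$ to every $\rho<1$.

\subsection{Moments of the overlap}

Let $X,X'$ be jointly Gaussian GOE matrices with correlation $t\in[0,1]$. In this subsection, primes refer to the system with disorder $X'$. We write $\E\la\cdot\ra_t$ for the average over the two matrices and the product of their Gibbs measures, and $R:=\sigma\cdot\sigma'/N$. For the SK model, the next estimate is due to Chatterjee \cite{Cha}, and Step~3 below is his argument. Step~2 adapts an argument of Lata\l a presented in \cite[Section~1.4]{Tal11}.

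\begin{lemma}[Disorder chaos]
\label{l.chaos}
For every $t\in(0,1)$, there exist $\theta>0$ and $C<\infty$ such that, for every integer $m\ge1$,
\begin{equation*}
\E\la R^{2m}\ra_t\le(Cm/N)^{\theta m}.
\end{equation*}
\end{lemma}

\begin{proof}
We set $v_0:=\sigma$ and $v_0':=\sigma'$, and, for $a,b\in Z\cup\{0\}$,
\begin{equation*}
R_{ab}:=\frac{v_a\cdot v_b'}N,\qquad S:=N\sum_{a,b}|R_{ab}|^2\ge NR^2,\qquad\Psi(t,\eta):=\E\la e^{\eta S}\ra_t.
\end{equation*}

\step{Step 1: Independent systems.}
Let $t=0$. We condition on $(X',\sigma')$ and recall that $|v_b'|=O(\sqrt N)$. Lemma~\ref{l.fields}, applied to real and imaginary parts, gives $\E\la S^m\ra_0\le(Cm)^m$. Hence $\Psi(0,\eta_0)\le2$ for some $\eta_0\in(0,1]$ independent of $N$.

\step{Step 2: Weakly correlated systems.}
Let $A$ range over an orthonormal basis of $\cS_N$ for the Euclidean norm. Gaussian integration by parts gives
\begin{multline}
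\label{e.latala}
\partial_t\Psi=\frac2N\sum_A\E\Big\langle e^{\eta S}\Big\{\eta\,\partial_A\partial_A'S\\
+\big(\eta\,\partial_AS+\partial_AH(\sigma^1)-\partial_AH(\sigma^2)\big)\big(\eta\,\partial_A'S+\partial_A'H'(\sigma'^1)-\partial_A'H'(\sigma'^2)\big)\Big\}\Big\rangle_t.
\end{multline}
Here $S=S^{11}$, where $S^{ll'}$ denotes the value of $S$ at the replicas $(\sigma^l,\sigma'^{l'})$. We evaluate the sums with the identities
\begin{gather*}
\sum_A(x\cdot Ay)(x'\cdot Ay')=\frac{(x\cdot x')(y\cdot y')+(x\cdot y')(y\cdot x')}2,\qquad\sum_AAGA=\frac{G^\top+(\tr G)\,\Id}2.
\end{gather*}
By \eqref{e.derivatives}, and with the convention $G_0=G_0'=0$,
\begin{equation*}
\partial_AR_{ab}=-\frac{(G_av_b')\cdot Av_a}N,\qquad\partial_A'R_{ab}=-\frac{(G_b'v_a)\cdot Av_b'}N,\qquad\partial_A\partial_A'R_{ab}=\frac{v_a\cdot AG_aG_b'Av_b'}N.
\end{equation*}
In particular, $\partial_AS$ is a combination of the terms $(G_av_b')\cdot Av_a$ with coefficients $O(\sqrt{S/N})$, and similarly for $\partial_A'S$. Also, $\sum_A\partial_A\partial_A'R_{ab}=O(1+N|R_{ab}|)$. We deduce that
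\begin{align*}
\frac1N\sum_A\partial_A\partial_A'S&=O(1+S),&\frac1N\sum_A\partial_AH(\sigma^l)\,\partial_A'H'(\sigma'^{l'})&=O(S^{ll'}),\\
\frac1N\sum_A\partial_AS\,\partial_A'S&=O(S),&\frac1N\sum_A\partial_AS\,\partial_A'H'(\sigma'^{l'})&=O\big(\sqrt{S\,S^{1l'}}\big).
\end{align*}
For the last bound, note that each term contains a factor $v_a\cdot v_z'^{\,l'}=O(\sqrt{NS^{1l'}})$. The sum involving $\partial_AH\,\partial_A'S$ is symmetric. All the variables $S^{ll'}$ have the same law, and $se^{\eta s'}\le se^{\eta s}+s'e^{\eta s'}$ for $s,s'\ge0$. Therefore, \eqref{e.latala} gives, for some $C_1\ge1$,
\begin{equation*}
\partial_t\Psi\le C_1(\Psi+\partial_\eta\Psi),\qquad\eta\in[0,1].
\end{equation*}
It follows that $e^{-C_1t}\Psi(t,\eta_0-C_1t)$ is nonincreasing on $[0,t_0]$, where $t_0:=\eta_0/(2C_1)$. Hence $\Psi(t_0,\eta_0/2)\le4$, and
\begin{equation}
\label{e.small.t}
\E\la R^{2m}\ra_{t_0}\le(Cm/N)^m.
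\end{equation}

\step{Step 3: All correlations.}
Expanding $\la(\sigma/\sqrt N)^{\otimes2m}\ra$ in Hermite polynomials, we can write $\E\la R^{2m}\ra_t=\sum_ka_kt^k$, with $a_k\ge0$ and $\sum_ka_k\le1$. For $t\le t_0$, the result follows from \eqref{e.small.t}. For $t=t_0^\theta$ with $\theta\in(0,1)$, H\"older's inequality gives $\sum_ka_kt^k\le(\sum_ka_kt_0^k)^\theta$, and we use \eqref{e.small.t} again.
\end{proof}

\begin{lemma}[Large eigenvalues]
\label{l.tail}
Let $r\in(0,1)$ and $Y:=P_r\sC(X)$. There exist $\kappa>0$ and $C<\infty$ such that, for every $L\ge1$,
\begin{equation*}
\E\,\tau\big(Y\one_{(L,\infty)}(Y)\big)\le CL^{-\kappa}.
\end{equation*}
\end{lemma}

\begin{proof}
Since $Y$ is positive semidefinite with trace $N$, we may assume that $L\le N$. The projection $\Pi:=\one_{(L,\infty)}(Y)$ has rank $d\le m:=\lceil N/L\rceil$. Let $\nu$ be the conditional law of $\sigma/\sqrt N$ given $X$, when $\sigma$ is sampled from the Gibbs measure with disorder $X_r$. Then $\tau(Y\Pi)=\int|\Pi y|^2\,\nu(\d y)$. We use a form of the Welch bound \cite{Wel}. Suppose that $d\ge1$, and let $\omega$ be uniform on the unit sphere of the range of $\Pi$. Projecting a tensor, or averaging it over rotations, can only decrease its norm. Hence
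\begin{equation*}
\iint(y\cdot y')^{2m}\,\d\nu\,\d\nu=\Big|\int y^{\otimes2m}\,\d\nu\Big|^2\ge\Big|\int(\Pi y)^{\otimes2m}\,\d\nu\Big|^2\ge\Big(\int|\Pi y|^{2m}\,\d\nu\Big)^2\big|\E_\omega\,\omega^{\otimes2m}\big|^2.
\end{equation*}
The last factor is $\prod_{j=0}^{m-1}\frac{2j+1}{d+2j}\ge m!/(3m)^m\ge9^{-m}$. The expectation of the left side is $\E\la R^{2m}\ra_{r^2}$. Jensen's inequality and Lemma~\ref{l.chaos} thus give
\begin{equation*}
\E\,\tau(Y\Pi)\le3\big(\E\la R^{2m}\ra_{r^2}\big)^{1/2m}\le3(2C/L)^{\theta/2}.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Proposition~\ref{p.key}}

Step~1 below is a version of Stein's proof that symmetric Markov semigroups are analytic on $L^p$ \cite{Ste}. Using such a bound to reach the individual Hermite components goes back to Pisier \cite{Pis}.

\begin{proof}
Let $r:=\sqrt\rho$ and $Y:=P_r\sC$, so that $P_\rho\sC=P_rY$. Let $\Phi^\circ$ be the sign of the symmetric matrix $P_\rho\sC-\sS P_\rho\sC$, and let $\Phi:=\Phi^\circ-\sS\Phi^\circ$, so that $\|\Phi\|\le2$. For $w$ in the closed unit disk, we set
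\begin{equation*}
\varphi_N(w):=\sum_{k\ge0}w^k\,\E\tau(\Phi Y_k)=\sum_{k\ge0}(wr)^k\,\E\tau\big(\Phi^\circ(\sC_k-\sS\sC_k)\big).
\end{equation*}
The quantity in the proposition is $\varphi_N(r)$. By Lemma~\ref{l.hermite}, each Taylor coefficient of $\varphi_N$ tends to zero as $N\to\infty$.

\step{Step 1: A uniform bound.}
We write $Y=\sum_{j\ge0}Y^{(j)}$, with $Y^{(0)}:=Y\one_{[0,1]}(Y)$ and $Y^{(j)}:=Y\one_{(2^{j-1},2^j]}(Y)$ for $j\ge1$. The sum is finite. Let $\varphi_N^{(j)}$ be defined as $\varphi_N$, with $Y^{(j)}$ in place of $Y$. By the Cauchy--Schwarz inequality, its Taylor coefficients are absolutely summable, and
\begin{equation*}
|\varphi_N^{(j)}(w)|\le2^{j+1}\qquad\text{for }|w|\le1.
\end{equation*}
For real $w\in[0,1]$, the operator $P_w$ is an average, so Lemma~\ref{l.tail} gives
\begin{equation*}
|\varphi_N^{(j)}(w)|=|\E\tau(\Phi\,P_wY^{(j)})|\le2\E\|Y^{(j)}\|_1\le C2^{-\kappa j}.
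\end{equation*}
We apply the three-lines theorem to $\zeta\mapsto\varphi_N^{(j)}(\exp(-e^\zeta))$ on the two strips $0\le\pm\operatorname{Im}\zeta\le\pi/2$. For $s\in(0,1)$ and $|\arg z|\le s\pi/2$, this gives
\begin{equation*}
|\varphi_N^{(j)}(e^{-z})|\le C\,2^{(s-\kappa(1-s))j}.
\end{equation*}
We fix $s$ such that $s<\kappa(1-s)$, and sum over $j$. The functions $\varphi_N$ are thus bounded, uniformly in $N$, on
\begin{equation*}
\Omega:=\{0\}\cup\{e^{-z}:\ z\ne0,\ |\arg z|<s\pi/2\}.
\end{equation*}

\step{Step 2: Conclusion.}
The sector contains every $z$ with $|\operatorname{Im}z|\le\pi$ and large real part, so $\Omega$ contains a disk centered at the origin. It is therefore open and connected, and it contains $r$. By Montel's theorem, every subsequence of $(\varphi_N)$ has a further subsequence that converges locally uniformly on $\Omega$. All the derivatives of the limit vanish at the origin, so the limit is zero. Hence $\varphi_N(r)\to0$.
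\end{proof}

\section{Proof of the main result}
\label{s.main}

We first recall the cost of prescribing all the eigenvalues. This is the lower bound of \cite{BG}, in a form that excludes outliers.

\begin{lemma}
\label{l.spectrum}
For every $\mu\in\mathcal P_c$ and $\eps>0$, with $q_i:=q_\mu((i-\frac12)/N)$,
\begin{equation*}
\liminf_{N\to\infty}\frac1{N^2}\log\P\Big(\max_{i\le N}|x_i-q_i|\le\eps\Big)\ge-I(\mu).
\end{equation*}
\end{lemma}

\begin{proof}
The ordered eigenvalues have density $\exp(\frac38N^2+o(N^2))\prod_{i<j}|x_i-x_j|\exp(-\frac N4\sum_ix_i^2)$. For $\delta\in(0,\eps/2]$, we integrate it over the box $|x_i-q_i-\delta i/N|\le\delta/(4N)$, whose volume is $e^{-O(N\log N)}$. On this box, $|x_i-x_j|\ge|q_i-q_j|+\delta|i-j|/(2N)$. By dominated convergence, the average of the logarithm of this lower bound over $i\ne j$ tends to
\begin{equation*}
\int_0^1\!\!\int_0^1\log\Big(|q_\mu(s)-q_\mu(t)|+\frac\delta2|s-t|\Big)\d s\,\d t\ge\iint\log|x-y|\,\mu(\d x)\mu(\d y).
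\end{equation*}
Also, $N^{-1}\sum_ix_i^2=\int x^2\,\d\mu+O(\delta)+o(1)$ on the box. We let $N\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
Let $J:=\inf\{I(\mu):\mu\in\mathcal P_c,\ \cF(\mu)\le u\}$. Since $F_N$ is convex and $F_N(0)=0$, the functional $\cF$ is convex in $q_\mu$, and dilating $\mu$ by $s\in(0,1)$ gives a measure on which $\cF$ is at most $s\cF(\mu)$. Dilating $\mu_{\rm sc}$ shows that $J<\infty$. Since $I$ is strictly convex in $q_\mu$ on the set where it is finite, there is at most one minimizer.

\step{Step 1: Lower bound on the probability.}
Let $\mu\in\mathcal P_c$ and $\eps>0$ be such that $\cF(\mu)<u-\eps$, and let $U$ be the matrix of eigenvectors of $X$. On the event of Lemma~\ref{l.spectrum}, we have $F_N(X)\le F_N(U\Lambda_N^\mu U^\top)+\eps$. The event $\{F_N(U\Lambda_N^\mu U^\top)\le u-\eps\}$ is independent of the eigenvalues, and by Markov's inequality its probability stays bounded away from zero. Hence
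\begin{equation*}
\liminf_{N\to\infty}N^{-2}\log\P(F_N(X)\le u)\ge-I(\mu).
\end{equation*}
Measures with $\cF(\mu)=u$ are covered by dilating them and letting $s\to1$. The lower limit is therefore at least $-J$.

\step{Step 2: The transport map.}
Let $\gamma$ be the law of $X$, and let $\nu$ be its conditioning on the convex set $\{F_N\le u\}$. The relative entropy $\KL(\nu\,|\,\gamma)$ equals $-\log\P(F_N(X)\le u)$. Since $\gamma$ is an isotropic Gaussian measure and $\d\nu/\d\gamma$ is log-concave, Caffarelli's theorem \cite{Caf} states that $\nu$ is the image of $\gamma$ under a map $T$ that is the gradient of a convex function and is $1$-Lipschitz for the Euclidean norm. The map $\overline T:=\sS T$ also has these two properties. Let $\overline\nu$ be the law of $\overline T(X)$.

The change of variables formula for gradients of convex functions \cite{McC} gives
\begin{equation*}
\KL(\nu\,|\,\gamma)=\E\Big[\frac{N^2}4\big(\|T(X)\|_2^2-\|X\|_2^2\big)-\log\det\nabla T(X)\Big].
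\end{equation*}
The operator $\nabla\overline T(X)$ is an average of conjugates of the operators $\nabla T(UXU^\top)$. It is thus positive definite almost everywhere, and the same formula holds for $\overline\nu$ and $\overline T$. Since $\log\det$ is concave and $\sS$ is an orthogonal projection, we obtain
\begin{equation}
\label{e.entropy}
-\frac1{N^2}\log\P(F_N(X)\le u)\ge\frac1{N^2}\KL(\overline\nu\,|\,\gamma)+\frac14\E\|T(X)-\overline T(X)\|_2^2.
\end{equation}

The measure $\nu$ is centered, because $F_N$ is invariant under changes of signs of the spins and does not depend on the diagonal. For each unit vector $\omega$, the variable $\omega\cdot T(X)\omega$ is therefore centered and, by Gaussian concentration, sub-Gaussian with variance proxy $2/N$. A union bound over a $1/4$-net of the sphere, and then Jensen's inequality, give
\begin{equation}
\label{e.op.T}
\E\|\overline T(X)\|^2\le\E\|T(X)\|^2\le C.
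\end{equation}

\step{Step 3: The averaged map is close to a function of $X$.}
Since $\overline T$ is equivariant, $\overline T(X)$ is diagonal in the eigenbasis of $X$, with entries $t_1,\ldots,t_N$. Let $\widehat X$ be obtained from $X$ by exchanging the $i$-th and $j$-th eigenvectors. Applying the monotonicity and the Lipschitz property of $\overline T$ to the pair $(X,\widehat X)$ gives
\begin{equation*}
0\le t_j-t_i\le x_j-x_i\qquad\text{for }i<j.
\end{equation*}
In particular, the $t_i$ are the ordered eigenvalues of $\overline T(X)$. Like the $x_i$, they are $1$-Lipschitz functions of $X$, so Gaussian concentration gives
\begin{equation*}
\E\max_{i\le N}\big(|t_i-\E t_i|^2+|x_i-\E x_i|^2\big)\le CN^{-1}\log N.
\end{equation*}
Let $f_N$ interpolate linearly between the points $(\E x_i,\E t_i)$, and be constant on each side of $[\E x_1,\E x_N]$. These functions are nondecreasing, $1$-Lipschitz, and uniformly bounded by \eqref{e.op.T}, and the intervals stay bounded. From any sequence of values of $N$, we can thus extract a subsequence along which $f_N$ converges uniformly to a function $f$ with the same properties. We work along this subsequence, so that
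\begin{equation}
\label{e.T.f}
\E\|\overline T(X)-f(X)\|^2\to0.
\end{equation}

Let $\mu$ be the image of $\mu_{\rm sc}$ under $f$. Given a closed neighborhood of $\mu$, let $\mathcal A$ be the set of matrices whose empirical spectral measure belongs to it. By \eqref{e.T.f}, we have $\overline\nu(\mathcal A)\to1$. Moreover, $\KL(\overline\nu\,|\,\gamma)\ge-\overline\nu(\mathcal A)\log\gamma(\mathcal A)-\log2$. We apply the large deviation upper bound to $\gamma(\mathcal A)$ and shrink the neighborhood, which yields
\begin{equation}
\label{e.KL.I}
\liminf_{N\to\infty}N^{-2}\KL(\overline\nu\,|\,\gamma)\ge I(\mu).
\end{equation}

\step{Step 4: The measure $\mu$ satisfies the constraint.}
Let $\eps>0$. We apply Corollary~\ref{c.subgradient} to $f$, choose $W=T(X)$ in \eqref{e.subgradient}, and take expectations. Since $\|B-M\|_1$ is bounded by $2$ and tends to zero in mean, \eqref{e.op.T} allows us to replace $B$ by $M$. As $F_N(T(X))\le u$, we obtain
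\begin{equation*}
u\ge\E F_N(f(X))+\frac12\E\tau\big((M-\Id)(T(X)-f(X))\big)-\eps-o(1).
\end{equation*}
The map $M-\Id$ is equivariant, so the second term is unchanged if we replace $T$ by $\overline T$. It then tends to zero, by \eqref{e.T.f} and the bound $\|M-\Id\|_1\le2$. The first term tends to $\cF(\mu)$ by \eqref{e.rigidity}. Since $\eps$ is arbitrary, $\cF(\mu)\le u$, and thus $I(\mu)\ge J$.

\step{Step 5: Conclusion.}
We combine Step~1 with \eqref{e.entropy}, \eqref{e.KL.I} and Step~4. Along the subsequence, $N^{-2}\log\P(F_N(X)\le u)$ converges to $-J$, the measure $\mu$ is the minimizer, and $\E\|T(X)-\overline T(X)\|_2^2\to0$. The restriction of $f$ to $[-2,2]$ is determined by $\mu$, and we let $f_u$ be its continuous extension by constants. By \eqref{e.T.f}, we have $\E\|T(X)-f_u(X)\|_2^2\to0$. Since the initial sequence was arbitrary, the proof is complete.
\end{proof}

\begin{remark}
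Without \cite{OAI}, the theorem holds in the following form. Restrict $\mathcal P_c$ to measures whose quantile function is continuous on $[0,1]$. The expectations in \eqref{e.def.F} are $1$-Lipschitz in $q_\mu$ for the uniform norm. Every sequence of sizes therefore has a subsequence along which they converge for all such $\mu$, and the proof above applies along this subsequence.
\end{remark}

\section{The cut polytope}
\label{s.cut}

We prove Theorem~\ref{t.volume} in three stages. Corollary~\ref{c.subgradient} shows that a randomly rotated matrix is close to $K_N$ as soon as a single vertex of the cube lies near the associated product of spheres. A second moment computation finds such a vertex when the spectrum is close to the Marchenko--Pastur law. Finally, we check that a small neighborhood of $K_N$ has nearly the same volume as $K_N$.

\subsection{Products of spheres}

Fix an integer $k$, and let $(I_{N,s})_{s\le k}$ be a partition of $\{1,\ldots,N\}$ such that $|I_{N,s}|/N\to\lambda_s>0$. For $a\in\R^k$, let $a^N\in\R^N$ be the vector equal to $a_s$ on $I_{N,s}$, and set $W_a:=U\diag(a^N)U^\top$, with $U$ Haar-distributed. We write $\dist_1$ for the distance associated with $\|\cdot\|_1$.

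\begin{proposition}[Criterion for approximate membership]
\label{p.criterion}
Let $b\in\R^k$. We have $\E\dist_1(W_b,K_N)\to0$ if and only if, for every $a\in\R^k$,
\begin{equation}
\label{e.criterion}
\liminf_{N\to\infty}\frac1N\E\max_{\sigma\in\{\pm1\}^N}\sigma\cdot W_a\sigma\ge\sum_{s\le k}\lambda_sa_sb_s.
\end{equation}
\end{proposition}

\begin{proof}
The condition is necessary, since $\tau(W_aW_b)\le N^{-1}\max_\sigma\sigma\cdot W_a\sigma+\|W_a\|\dist_1(W_b,K_N)$. We now assume that it holds.

\step{Step 1: Separation.}
For $y\in\R^N$, set $\mathfrak d_N(y):=\E\dist_1(U\diag(y)U^\top,K_N)$. This function is convex and invariant under permutations. The functions $a\mapsto\mathfrak d_N(a^N)$ are uniformly Lipschitz on $\R^k$, and vanish at $(1,\ldots,1)$. If the conclusion fails, we can pass to a subsequence along which they converge locally uniformly to a function whose zero set $\mathcal D$ does not contain $b$. Since $\mathcal D$ is closed and convex, there exists $a\in\R^k$ such that
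\begin{equation}
\label{e.separation}
\sup_{b'\in\mathcal D}\sum_s\lambda_sa_sb_s'<\sum_s\lambda_sa_sb_s.
\end{equation}
Up to relabeling, we may assume that $a_1\le\cdots\le a_k$, and that the sets $I_{N,s}$ are consecutive intervals. We take for $U$ the matrix of eigenvectors of $X$.

\step{Step 2: Construction of a point of $\mathcal D$.}
Let $\eps>0$. By \eqref{e.rigidity}, there is a continuous nondecreasing $f:\R\to[a_1,a_k]$ for which the following holds with probability tending to one. We have $f(x_i)\ge a_i^N$ for every $i$, and equality holds except for at most $\eps N$ indices, none of which is in $I_{N,k}$. It suffices to let $f$ increase from $a_s$ to $a_{s+1}$ slightly to the left of $q_{\mu_{\rm sc}}(\lambda_1+\cdots+\lambda_s)$.

We apply Corollary~\ref{c.subgradient} with $\beta=\infty$. For $W=0$, the inequality \eqref{e.subgradient} reads $\tau(Bf(X))\ge N^{-1}\max_\sigma\sigma\cdot f(X)\sigma-2\Delta$. Together with \eqref{e.criterion}, this gives
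\begin{equation*}
\liminf_{N\to\infty}\E\tau(Mf(X))\ge\sum_s\lambda_sa_sb_s-2\eps.
\end{equation*}
We can write $M=U\diag(m)U^\top$, where $m\in\R_+^N$ is independent of $U$ and $\sum_im_i=N$. Hence $\E\mathfrak d_N(m)\le\E\|M-B\|_1\to0$. Let $m^\uparrow$ be the nondecreasing rearrangement of $m$. Outside $I_{N,k}$, its entries are at most $N/|I_{N,k}|$. On the event above, we therefore have
\begin{equation*}
\tau(Mf(X))\le\frac1N\sum_im_i^\uparrow f(x_i)\le\frac1N\sum_im_i^\uparrow a_i^N+C\eps,
\end{equation*}
with $C$ depending only on $a$ and $\lambda$. Let $b_{N,s}'$ be the average of $\E m_i^\uparrow$ over $i\in I_{N,s}$. The vectors $b_N'\in\R^k$ are bounded. By convexity and symmetry of $\mathfrak d_N$, each of their limit points $b'$ belongs to $\mathcal D$. It also satisfies $\sum_s\lambda_sa_sb_s'\ge\sum_s\lambda_sa_sb_s-(C+2)\eps$, which contradicts \eqref{e.separation} for small $\eps$.
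\end{proof}

\begin{lemma}[A vertex near a product of spheres]
\label{l.second}
Let $b\in(0,\infty)^k$ be such that
\begin{equation}
\label{e.conditions}
\sum_s\lambda_sb_s=1,\qquad\sum_s\lambda_sb_s^2\le2,\qquad\sum_s\lambda_s\log b_s\ge-1.
\end{equation}
Then \eqref{e.criterion} holds for every $a\in\R^k$.
\end{lemma}

\begin{proof}
The case $k=1$ is trivial, so we assume that $k\ge2$. For $y$ on the sphere of radius $\sqrt N$, let $y^{(s)}$ be its restriction to $I_{N,s}$, and set $\delta(y):=\max_s|N^{-1}|y^{(s)}|^2-\lambda_sb_s|$. It suffices to show that $\min_\sigma\delta(U^\top\sigma)\to0$ in probability. This minimum is a $2$-Lipschitz function of $U$, and is unchanged when a row of $U$ changes sign. It thus deviates from its mean by more than $\eps$ with probability at most $2e^{-c\eps^2N}$, by concentration on $SO(N)$ \cite[Theorem~4.4.27]{AGZ}. Let $\mathcal A:=\{\delta\le1/N\}$, and let $\mathcal Z$ be the number of $\sigma$ such that $U^\top\sigma\in\mathcal A$. We only need to show that $\P(\mathcal Z>0)\ge e^{-o(N)}$, and this will follow from $\E\mathcal Z^2\le e^{o(N)}(\E\mathcal Z)^2$.

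\step{Step 1: Three inequalities.}
For $|r|<1$, set
\begin{gather*}
\ell(r):=-\frac12\log(1-r^2)=\sum_{j\ge1}\frac{r^{2j}}{2j},\\
\mathsf j(r):=\frac{1+r}2\log(1+r)+\frac{1-r}2\log(1-r)=\sum_{j\ge1}\frac{r^{2j}}{2j(2j-1)}.
\end{gather*}
The ratio of the coefficients is decreasing, so $\mathsf j/\ell$ is nonincreasing in $|r|$. When $\ell(r)=1$, we have $r^2>0.86$, and the first three terms of the series give $\mathsf j(r)>1/2$. Hence
\begin{equation}
\label{e.j.ell}
\mathsf j(r)\ge\frac12\min(1,\ell(r)).
\end{equation}
Next, let $w$ be a probability vector, let $\tilde b_s>0$ satisfy $\sum_sw_s\tilde b_s=1$, let $r_s\in[0,1)$, and set $\tilde r:=\sum_sw_s\tilde b_sr_s$. We claim that
\begin{equation}
\label{e.two.bounds}
\sum_sw_s\ell(r_s)\ge\max\Big(\ell(\tilde r)+\frac12\sum_sw_s\log\tilde b_s,\ \frac{\ell(\tilde r)}{\sum_sw_s\tilde b_s^2}\Big).
\end{equation}
For the first bound, Jensen's inequality gives $\sum_sw_s\log(\tilde b_s(1-r_s^2))\le\log(1-\tilde r^2)$. For the second, we sum over $j$ the inequalities $\tilde r^{2j}\le(\sum_sw_s\tilde b_sr_s^j)^2\le(\sum_sw_s\tilde b_s^2)\sum_sw_sr_s^{2j}$, with weights $1/(2j)$.

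\step{Step 2: The second moment.}
Let $y,y'$ be independent and uniform on the sphere. Let $p$ be the density of $y\cdot y'/N$, and let $p_{\mathcal A}$ be its density given that $y,y'\in\mathcal A$. Two uniform vertices have overlap $r$ with probability at most $e^{-N\mathsf j(r)}$. By Bayes' formula,
\begin{equation}
\label{e.second}
\frac{\E\mathcal Z^2}{(\E\mathcal Z)^2}\le\frac{2^{1-N}}{\P(y\in\mathcal A)}+\sum_re^{-N\mathsf j(r)}\frac{p_{\mathcal A}(r)}{p(r)},
\end{equation}
where the sum is over the possible overlaps in $(-1,1)$. The vector $(|y^{(s)}|^2/N)_s$ has a Dirichlet law with parameters $|I_{N,s}|/2$. Hence $\P(y\in\mathcal A)=\exp(\frac N2\sum_s\lambda_s\log b_s+o(N))$, and the first term tends to zero since $\log2>1/2$.

For the other terms, we have $p(r)\ge\frac12e^{-N\ell(r)}$ and $\ell(r)\le\log N$. Given the radii, $y\cdot y'/N=\sum_sc_sr_s$, where $c_s:=|y^{(s)}||y'^{(s)}|/N$, and the $r_s$ are independent with densities at most $\sqrt N\exp(-(|I_{N,s}|-3)\ell(r_s))$. On $\mathcal A^2$, we have $c_s\to\lambda_sb_s$ uniformly, and $\sum_sc_s\le1$. We apply \eqref{e.two.bounds} to $(|r_s|)_s$, with $w_s:=(|I_{N,s}|-3)/(N-3k)$ and $\tilde b_s$ proportional to $c_s/w_s$. Then $w\to\lambda$, $\tilde b\to b$, and $\tilde r\ge|\sum_sc_sr_s|$. By \eqref{e.conditions}, whenever $\sum_sc_sr_s=r$, we have, uniformly in $r$,
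\begin{equation*}
\sum_sw_s\ell(r_s)\ge\ell(r)-\frac12\min(1,\ell(r))-o(1).
\end{equation*}
Therefore, $p_{\mathcal A}(r)/p(r)\le\exp(\frac N2\min(1,\ell(r))+o(N))$. By \eqref{e.j.ell}, the right side of \eqref{e.second} is at most $e^{o(N)}$.
\end{proof}

\subsection{From distance to volume}

We denote by $\mathrm{Leb}$ the Lebesgue measure on $\cS_N$ in the coordinates $(W_{ij})_{i\le j}$.

\begin{lemma}[Neighborhoods of the cut polytope]
\label{l.neighborhood}
There exists $C<\infty$ such that, for every $N\ge2$ and $\delta\in(0,1/4]$,
\begin{equation*}
\mathrm{Leb}\{W\in\cS_N:\dist_1(W,K_N)\le\delta^2\}\le e^{C\delta N^2}\vol(K_N).
\end{equation*}
\end{lemma}

\begin{proof}
\step{Step 1: The operator norm.}
We use Krivine's construction \cite{Kri}. Let $A\in\cS_N$ have zero diagonal and satisfy $\|A\|\le1/2$. The operator norm is submultiplicative for entrywise products, so the matrix with entries $\sin(\frac\pi2A_{ij})$ has norm at most $\sinh(\pi/4)<1$. Adding the identity to it gives the covariance of a centered Gaussian vector. The signs of this vector have correlation matrix $\Id+A$, so $\Id+A\in K_N$.

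If $\|W\|\le2\delta$, then the off-diagonal part of $W$ has norm at most $4\delta$, and therefore lies in $8\delta(K_N-\Id)$. By convexity,
\begin{equation}
\label{e.op.neighborhood}
\mathrm{Leb}\big(K_N+\{\|W\|\le2\delta\}\big)\le(1+8\delta)^D(4\delta)^N\vol(K_N).
\end{equation}

\step{Step 2: Covering.}
Let $\|W\|_1\le\delta^2$. For $j\ge1$, let $W_j$ be the part of $W$ corresponding to the eigenvalues with absolute value in $(2^{j-1}\delta,2^j\delta]$. Its rank is at most $n_j:=\lfloor2^{1-j}\delta N\rfloor$, and $\|W-\sum_jW_j\|\le\delta$. We write $W_j=V_1V_2^\top$, with two $N\times n_j$ matrices of norm at most $(2^j\delta)^{1/2}$, and use a volumetric net for each factor. After symmetrization, this places $W_j$ within operator distance $2^{-j}\delta$ of a fixed set of at most $(1+4^{j+1})^{2Nn_j}$ matrices. The set $\{\|W\|_1\le\delta^2\}$ is thus covered by at most $e^{C\delta N^2}$ translates of $\{\|W\|\le2\delta\}$. We conclude with \eqref{e.op.neighborhood}.
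\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.volume}]
By \cite{Joe}, we have $\vol(\mathcal E_N)=\prod_{j=1}^{N-1}\big(\int_{-1}^1(1-x^2)^{(j-1)/2}\d x\big)^j$. The integral is asymptotic to $\sqrt{2\pi/j}$, which gives the limit for $\mathcal E_N$. Since $K_N\subseteq\mathcal E_N$, it remains to bound $\vol(K_N)$ from below.

Let $\mu$ be the Marchenko--Pastur law, with density $\frac1{2\pi}\sqrt{(4-x)/x}$ on $(0,4)$. It satisfies
\begin{equation*}
\int x\,\d\mu=1,\qquad\int x^2\,\d\mu=2,\qquad\int\log x\,\d\mu=-1,\qquad\iint\log|x-y|\,\d\mu\,\d\mu=-\frac12.
\end{equation*}
Fix a small $\eps>0$. We divide $[0,1]$ into $k$ equal intervals, on each of which $q_\mu$ varies by at most $\eps$. Let $b_s$ be the average of $q_\mu$ over the $s$-th interval, and let $I_{N,s}$ be the set of $i$ for which $(i-\frac12)/N$ lies in it. By Jensen's inequality, $b$ satisfies \eqref{e.conditions}. Lemma~\ref{l.second} and Proposition~\ref{p.criterion} give $\E\dist_1(W_b,K_N)\to0$.

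Let $\mathcal V\subseteq\cS_N$ be the set of matrices whose eigenvalues satisfy the condition in Lemma~\ref{l.spectrum}. A uniform element of $\mathcal V$ has Haar-distributed eigenvectors, and is within operator distance $2\eps$ of the corresponding matrix $W_b$. For large $N$, at least half of $\mathcal V$ is therefore within $\dist_1$-distance $3\eps$ of $K_N$. Lemma~\ref{l.neighborhood} gives
\begin{equation*}
\vol(K_N)\ge\frac12e^{-C\sqrt\eps N^2}\,\mathrm{Leb}(\mathcal V).
\end{equation*}
The density of $X$ with respect to $\mathrm{Leb}$ is $(N/2\pi)^{D/2}(N/4\pi)^{N/2}\exp(-\frac{N^2}4\|X\|_2^2)$. On $\mathcal V$, we have $\|X\|_2^2\ge2-C\eps-o(1)$. Since $I(\mu)=3/8$, Lemma~\ref{l.spectrum} yields
\begin{equation*}
\log\mathrm{Leb}(\mathcal V)\ge\frac D2\log\frac{2\pi}N+N^2\Big(\frac12-\frac38-C\eps-o(1)\Big).
\end{equation*}
We divide by $D$, let $N\to\infty$, and then let $\eps\to0$. This gives $\liminf_N\sqrt N\vol(K_N)^{1/D}\ge\sqrt{2\pi}\,e^{1/4}$.
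\end{proof}

\end{document}
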